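# When can invariant representations of stochastic dynamical systems be learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the leading invariant subspace of the transfer operator of a stationary Markov process, given only a class of feature maps that approximates this subspace. The operator may be non-normal and non-compact. We show that the problem is governed by polynomial numerical hulls. For a broad family of priors on the remaining, fast part of the operator, learning from windows of $L$ transitions is possible if and only if the degree-$L$ hull of the fast part lies in the open disc that separates fast from slow eigenvalues. When it does, a score that compares feature maps in pairs satisfies an oracle inequality that involves neither the state dimension nor the complexity of the transition law. For one slow mode its rate is minimax optimal up to a factor polynomial in $L$. When it does not, no sample size is enough to choose between two candidates. Finally, suppose that the slow mode decays as $e^{-at}$ and the fast part is bounded by $\kappa e^{-a't}$, with $a'>a$. We prove that a single trajectory of length $\kappa^{2a/(a'-a)+o(1)}$ is necessary and sufficient.

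## 1 Introduction

The transfer operator of a stochastic dynamical system describes how functions of the state evolve on average. Its leading invariant subspace carries the metastable states, the persistent oscillations and the long-term forecasts, and on this subspace the dynamics is a small linear system. In high dimension one cannot hope to learn the whole operator. The hope behind representation learning is that the subspace can be learned anyway, at a cost set by its own complexity.

Kostic et al. (2024) single out this subspace as the ideal representation. Their method, DPNets, learns the leading singular subspace as a surrogate. The two agree for normal operators and differ in general. They also leave the statistical theory open, including guarantees that are uniform over the feature class.

In this paper we address the question underneath. Suppose that a class of feature maps contains the leading invariant subspace. *Which data, and how much of it, are needed to find it?* We show that a spectral gap is not enough. Independent transition pairs, the usual input of these methods, can be insufficient for every algorithm, and the number of consecutive states that must be observed has an exact description.

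**Previous work.** For reversible processes the Rayleigh–Ritz principle characterizes the slow eigenfunctions (Noé and Nüske, 2013), and Webber et al. (2021) bound its error over a linear basis. Kostic et al. (2023) give sharp spectral rates for compact normal operators in a fixed kernel space, and Kostic et al. (2026) combine several lags in such a space. For non-reversible processes, the scores of Mardt et al. (2018), Wu and Noé (2020), Kostic et al. (2024) and Jeong et al. (2025) target singular functions, while Kozdoba and Mannor (2026) maximize a predictive dependence. Strahan et al. (2023) target eigenfunctions by neural subspace iteration. Xu et al. (2026) bound the distance to an invariant subspace locally, in terms of an invariance defect. We know of no earlier oracle inequality for the leading invariant subspace of a non-normal operator over an arbitrary class, and of no characterization of when one can hold.

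Our question is the spectral counterpart of offline reinforcement learning under realizability (Xie and Jiang, 2021; Foster et al., 2022; Jia et al., 2024). From the last two works we take the idea of hiding latent variables in a large state space. Our estimator builds on pairwise testing (Birgé, 2006), median-of-means tournaments (Lugosi and Mendelson, 2020) and adversarial moment tests (Dikkala et al., 2020). Polynomial numerical hulls were introduced by Nevanlinna (1993) to study iterative linear solvers.

**Contributions.** **1)** We prove an oracle inequality for the leading invariant subspace over an arbitrary feature class, from independent windows or from one trajectory (Thm. 1). **2)** We show that its hull condition is necessary and, for one slow mode, that its rate is optimal (Thm. 2). **3)** We find the exact exponent with which the sample size grows with the transient of the fast dynamics (Thm. 3).

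**Notation.** We let $[L]=\{1,\dots,L\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for Hilbert space and operator norms. The distance between subspaces is $d(\mathcal H,\mathcal H')=\|P_{\mathcal H}-P_{\mathcal H'}\|$, where $P_{\mathcal H}$ is the orthogonal projector. Hilbert spaces are real and separable, and are complexified when spectra or hulls are taken. The letter $c$ denotes absolute constants, and $c_\theta$ denotes positive constants depending only on $\theta$.

## 2 Learning invariant representations

**Background.** Let $(X_t)$ be a stationary Markov chain with law $\pi$ on a standard Borel space $\mathcal X$. Its transfer operator $\mathcal Tf=\mathbb E[f(X_1)\mid X_0=\cdot\,]$ is a contraction on the centered functions of $L^2_\pi$. A continuous-time process is covered by sampling it at a fixed step.

Fix $\theta\in(0,1)$. We assume that $\mathcal T$ has an invariant subspace $\mathcal H_\star$ of dimension $r$ such that, on $\mathcal H_\star\oplus\mathcal H_\star^\perp$,

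$$
\mathcal T=\begin{pmatrix}A&*\\0&Q\end{pmatrix},\qquad \operatorname{spec}A\subset\{|z|\ge\theta\},\qquad \operatorname{spec}Q\subset\{|z|<\theta\}.
$$

Thus $\mathcal H_\star$ is the leading invariant subspace. We call $Q$ the *fast part*. The matrix $A$ may have complex eigenvalues and Jordan blocks.

**The learning problem.** We are given a class $\mathcal F$ of $N\ge2$ maps $\psi:\mathcal X\to\mathbb R^r$. Infinite classes are treated in Sec. 4. Let $\mathcal H_\psi$ be the span of the centered components of $\psi$. For $\psi,\psi'\in\mathcal F$, let $\phi$ be the centered version of $(\psi,\psi'):\mathcal X\to\mathbb R^{2r}$. We make two assumptions.

- **(A1)** $\tfrac12I\preceq\operatorname{Cov}_\pi(\psi)\preceq2I$ for all $\psi\in\mathcal F$.
- **(A2)** $\mathbb E[(v^\top\phi(X_0))^2\,|\phi(X_k)|^2]\le b^2\,\mathbb E(v^\top\phi(X_0))^2$ for all pairs, all $v\in\mathbb R^{2r}$ and all $k\ge0$.

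The first bounds the metric distortion of the features. The second holds with $b^2=8b_0^2$ if $|\psi|\le b_0$ on the class, and with $b^2=6r$ for whitened, jointly Gaussian features.

We consider two kinds of data.

- *Windows:* $n$ independent copies of $(X_0,\dots,X_L)$. We set $n_{\rm eff}=n$. Transition pairs are the case $L=1$.
- *One trajectory* of $n$ states, with a known $\tau$ such that $\|\mathcal T^\tau\|\le\frac12$. The learner chooses $L$, and we set $n_{\rm eff}=n/(L+\tau)$.

**Approach.** A candidate cannot be judged from its own time series. Let $Y_t$ be the symmetric Markov chain on $\{\pm1\}$ with eigenvalue $\theta$, and let $X_t=(Y_t,Y_{t-1})$. The two coordinates have the same law as processes, yet only the first is an eigenfunction.

We therefore test candidates against each other. If $\psi$ spans an invariant subspace, its linear forecast errors are uncorrelated with every rival $\psi'$. A false candidate must in particular face the true one as a rival. To pass that test, its component orthogonal to $\mathcal H_\star$ has to imitate a slow mode for $L$ steps. This means $\langle u,Q^ku\rangle=z^k$ for all $k\in[L]$, for some unit vector $u$ and some $|z|\ge\theta$.

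Such imitation is described by the *polynomial numerical hull* and its radius,

$$
V_L(Q)=\{z\in\mathbb C:|p(z)|\le\|p(Q)\|\text{ whenever }\deg p\le L\},\qquad w_L(Q)=\max_{z\in V_L(Q)}|z|.
$$

The number $w_1(Q)$ is the numerical radius. The hulls contain the spectrum and $w_L(Q)^L\le\|Q^L\|$, so $w_L(Q)$ decreases to the spectral radius.

For a quantitative version, let $\mathcal K$ be the compact set of $K\in\mathbb R^{r\times r}$ with $\sup_k\|K^k\|\le3$ and all eigenvalues of modulus at least $\theta$. Define the *margin*

$$
\Delta_L(Q)=\inf\Big\{\max_{k\in[L]}\|Z^*(Q^kZ-ZK^k)\|\ :\ Z:\mathbb R^r\to\mathcal H_\star^\perp,\ \|Z\|=1,\ K\in\mathcal K\Big\}.
$$

This is a multi-lag analogue of the separation of Stewart (1973), in which the residual is seen only through $Z^*$. It is nondecreasing in $L$ and at most $4$. For $r=1$ it is at least $\theta^L-\|Q^L\|$.

## 3 Pairwise score functionals and learnability

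For a pair $(\psi,\psi')$ let $C_k=\mathbb E\,\phi(X_0)\phi(X_k)^\top$, and let $E=(I_r,0)^\top\in\mathbb R^{2r\times r}$. For $K\in\mathcal K$ and $\varepsilon>0$ set

$$
\mathcal D(\psi,K\mid\psi')=\max_{k\in[L]}\big\|(C_0+\varepsilon^2I)^{-1/2}(C_kE-C_0EK^k)\big\|.\tag{1}
$$

This measures the part of the forecast error of the model $(\psi,K)$ that is visible to $\psi$ and $\psi'$. Algorithm 1 in Sec. 4 minimizes an empirical version of $\max_{\psi'\in\mathcal F}\mathcal D(\psi,K\mid\psi')$.

**Theorem 1.** *Assume (A1), (A2) and $w_L(Q)<\theta$. Then $\Delta_L(Q)>0$. Let $\delta\in(0,\frac12)$, and put*

$$
\alpha=\min_{\psi\in\mathcal F}d(\mathcal H_\psi,\mathcal H_\star),\qquad \varepsilon=c_0\,b\sqrt{\frac{rL\log(N/\delta)}{n_{\rm eff}}},
$$

*where $c_0$ is a sufficiently large absolute constant. If $\varepsilon\le\frac16$, then with probability at least $1-\delta$ the output $\widehat\psi$ of Algorithm 1 satisfies*

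$$
d(\mathcal H_{\widehat\psi},\mathcal H_\star)\le\frac{85\,(\alpha+\varepsilon)}{\Delta_L(Q)}.
$$

The class has to approximate $\mathcal H_\star$ only. Nothing is assumed about the singular functions, the adjoint eigenfunctions or the images $\mathcal T\psi$.

**The exact threshold.** A *prior* is a family $\mathcal Q$ of contractions of spectral radius less than $\theta$, closed under orthogonal equivalence. It describes what is known about the fast part. We call it *admissible* if

- it is closed under countable direct sums and restriction to reducing subspaces;
- it is closed under $Q\mapsto Q\otimes G$ for every contraction $G$;
- it contains the scalar $\theta^2$.

Decay bounds on $\|Q^k\|$ have both closure properties. So do hypocoercive bounds, which ask that $Q$ contract at a given rate in a Hilbert norm equivalent to the original one within a given factor. The last condition allows the eigenvalue $\theta^2$, which every linear Gaussian system with eigenvalue $\theta$ has. We put $w_L(\mathcal Q)=\sup_{Q\in\mathcal Q}w_L(Q)$ and $\Delta_L(\mathcal Q)=\inf_{Q\in\mathcal Q}\Delta_L(Q)$.

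Given $\mathcal F$, the *model* consists of all chains such that $Q\in\mathcal Q$, $\mathcal H_\star=\mathcal H_\psi$ for some $\psi\in\mathcal F$, and (A1) and (A2) hold with $b^2=10r$. An estimator knows $\mathcal F$ and $\mathcal Q$ and may output any $r$ measurable functions. Its error is the distance of their centered span from $\mathcal H_\star$, or $1$ if they are not square integrable. Take the infimum of the errors that an estimator can guarantee with probability $0.9$ throughout the model. The *minimax risk* $\mathcal R(n,N)$ is the supremum of this quantity over state spaces and classes of size $N$.

**Theorem 2.** *Let $\mathcal Q$ be admissible, and let the data be $n$ windows of $L$ transitions.*

1. *If $w_L(\mathcal Q)<\theta$, then $\Delta_L(\mathcal Q)>0$ and*
$$\mathcal R(n,N)\le \frac{c\,r}{\Delta_L(\mathcal Q)}\sqrt{\frac{L\log N}{n}}.$$
2. *If $w_L(\mathcal Q)\ge\theta$, then $\mathcal R(n,2)\ge\frac12$ for every $n$.*
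3. *If $r=1$, then*
$$\mathcal R(n,N)\ge c_\theta\min\Big\{1,\ \frac1{\Delta_L(\mathcal Q)}\sqrt{\frac{\log N}{L^3n}}\Big\}.$$

*The lower bounds hold even if $\pi$ is known.*

In particular, transition pairs suffice exactly when the *numerical radius* of the fast part is below $\theta$ throughout the prior.

The obstruction does not come from the closure properties alone. It is also present for a single finite-rank operator, with an arbitrarily large ratio between slow and fast eigenvalues.

**Proposition 1.** *Let $Q_0$ be a real matrix, and let $\lambda\in V_L(Q_0)$ be real and larger than its spectral radius. There is an $m$ such that the following holds for all small $s>0$. For $r=1$, $\theta=s\lambda$ and the prior consisting of $sQ_0^{\oplus m}\oplus0$ alone, windows of $L$ transitions give $\mathcal R(n,2)\ge\frac12$ for every $n$.*

For methods that maximize a score, it persists with infinite data and unrestricted features.

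**Proposition 2.** *For every $\theta$ and $L$ there are a chain with $r=1$, $A=\theta$ and fast part of spectral radius $\theta^2$, and a map $\Xi:\mathcal X\to\mathcal X$, with two properties. The window $(\Xi(X_t))_{t=0}^L$ has the law of $(X_t)_{t=0}^L$, and $\Xi(X_0)$ is independent of the slow eigenfunction evaluated at $X_0$.*

Consider any score that depends only on the window law of the features, auxiliary features included. The VAMP and DPNets scores are examples. Such a score is unchanged when all features are composed with $\Xi$. So if it has a maximizer over all feature maps, it has one orthogonal to $\mathcal H_\star$.

**The cost of a long transient.** Fix $0<\rho<\theta\le\bar\theta<1$. Let $\mathcal Q_\kappa$ consist of the contractions with $\|Q^k\|\le\kappa\rho^k$ for all $k$, and put

$$
\gamma=\frac{\log(1/\theta)}{\log(\theta/\rho)}.
$$

For trajectory data we add to the model that the eigenvalues of $A$ have modulus at most $\bar\theta$.

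**Theorem 3.** *The following hold as $\kappa\to\infty$.*

1. *Let $r=1$. The least trajectory length $n$ with $\mathcal R(n,2)<\frac14$ is $\kappa^{2\gamma+o(1)}$. Moreover, $\mathcal R(n,N)=O\big(\kappa^\gamma\log\kappa\,\sqrt{\log N/n}\big)$ uniformly in $n$ and $N$.*
2. *Let $r\ge1$ and $\rho\ge\theta^2$. The least $L$ for which the risk from windows tends to zero as $n\to\infty$ is $\log\kappa/\log(\theta/\rho)+O(\log\log\kappa)$.*

With $\theta=e^{-a}$ and $\rho=e^{-a'}$, the exponent is $2a/(a'-a)$. These chains mix in $O(\log\kappa)$ steps, so identifying the slow mode can take exponentially longer than mixing.

## 4 Methods

**Learning the representation.** Let $J$ be the least odd integer with $2^J\ge N^2/\delta$. We split the data into $J$ blocks of $m$ windows. For independent windows, $m=\lfloor n/J\rfloor$. A trajectory is cut into $J$ segments of length $\lfloor n/J\rfloor$, and from each we keep the first $m=\lfloor n/J\rfloor-L-5\tau$ overlapping windows.

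In a block with windows $(x^i_0,\dots,x^i_L)$, $i\in[m]$, set

$$
\bar\phi_k=\frac1m\sum_{i\in[m]}\phi(x_k^i),\qquad \widehat C_k=\frac1m\sum_{i\in[m]}\phi(x^i_0)\phi(x^i_k)^\top-\bar\phi_0\bar\phi_k^\top .
$$

Adding a constant to $\phi$ does not change $\widehat C_k$, so $\pi$ need not be known.

> **Algorithm 1.** *Input:* the data, $\mathcal F$, $\theta$, $L$, $J$ and $\varepsilon$.
>
> 1. For each block $j$, define $\widehat{\mathcal D}_j$ by (1) with $\widehat C_k$ in place of $C_k$.
> 2. Set $\widehat{\mathcal S}(\psi,K)=\max_{\psi'\in\mathcal F}\operatorname{median}_{j\in[J]}\widehat{\mathcal D}_j(\psi,K\mid\psi')$.
> 3. Return a minimizer $(\widehat\psi,\widehat K)$ of $\widehat{\mathcal S}$ over $\mathcal F\times\mathcal K$.

**Infinite classes.** A class bounded by $b_0$, such as a class of networks, is replaced by a finite net. To enforce (A1), we keep the maps whose empirical covariance has spectrum in $[\frac23,\frac32]$ in a majority of blocks. If $n_{\rm eff}\ge c\,b_0^4\log(N/\delta)$, the proof of Lem. 4 shows that, with probability at least $1-\delta$, every covariance is estimated within $\frac1{12}$ in a majority of blocks. The maps we keep then satisfy (A1), and they include all maps whose covariance has spectrum in $[\frac34,\frac43]$. The proof of Thm. 1 applies unchanged to this data-dependent subclass.

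For example, suppose that the class contains an orthonormal basis of $\mathcal H_\star$ and has uniform-norm entropy $O(t^{-p})$ at scale $t$. A net at scale $t=n^{-1/(2+p)}$ gives error $O(n^{-1/(2+p)})$. For $\beta$-Hölder slow modes of $D$ variables this is the regression rate $n^{-\beta/(2\beta+D)}$, however irregular the rest of the dynamics is.

**Downstream tasks.** Let $\widehat P$ be the projector onto $\mathcal H_{\widehat\psi}$. The invariance defect that motivates DPNets satisfies $\|(I-\widehat P)\mathcal T\widehat P\|\le2\,d(\mathcal H_{\widehat\psi},\mathcal H_\star)$. The matrix $\widehat K$ is a linear model on the learned space. By (5) and (6) below, its residuals at lags $k\le L$ are at most $c(\alpha+\varepsilon)/\Delta_L(Q)$.

## 5 Examples

**Reversible dynamics.** If $\mathcal T$ is normal, then so is $Q$, and $w_1(Q)$ is its spectral radius. Transition pairs suffice, which explains why the threshold does not appear in the reversible theory.

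**Logistic map.** If $Q$ has rank $q$, its minimal polynomial has degree at most $q+1$, so $V_{q+1}(Q)=\operatorname{spec}Q$. The noisy logistic map of Ostruszka et al. (2000), a non-normal benchmark for DPNets, has a finite-rank transfer operator. Thm. 1 therefore applies to it with a window length that does not depend on the target accuracy.

**Underdamped Langevin dynamics.** Sample the stationary process at step $t$, and suppose that it has a splitting as in Sec. 2 with $\theta=e^{-at}$. Choose a centered Lipschitz function $u$ of the position that has unit norm and is orthogonal to $\mathcal H_\star$. The position is the integral of a square-integrable velocity, so

$$
1-\langle u,Qu\rangle=\tfrac12\,\mathbb E\,(u(X_1)-u(X_0))^2=O(t^2).
$$

Hence $w_1(Q)>\theta$ for small $t$, and no admissible prior containing this $Q$ can be learned from pairs. If $\|Q^k\|\le\kappa e^{-a'kt}$ with $a'>a$, windows of duration greater than $\log\kappa/(a'-a)$ suffice.

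## 6 Conclusions

The leading invariant subspace of a stochastic system can be learned at a statistical cost set by the feature class, without reversibility. The windows must be long enough that the fast dynamics cannot imitate a slow mode, and the polynomial numerical hull says how long that is.

Our results are statistical. Algorithm 1 compares all pairs of candidates, and we give no guarantee for gradient training. The lower bounds do not exclude methods that exploit regularity of the whole transition law. The sharp dependence on the margin for $r>1$ remains open, as does the window threshold for $\mathcal Q_\kappa$ when $\rho<\theta^2$.

# Appendix

App. A collects facts about hulls, and App. B proves Thm. 1. App. C proves Thm. 2 and the two propositions. App. D proves Thm. 3.

## A Polynomial numerical hulls

The first lemma is known (see Burke and Greenbaum, 2006). We include the short proof.

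**Lemma 1.** *We have $\mu\in V_L(Q)$ if and only if $(\mu^k)_{k\in[L]}$ lies in the closed convex hull of the vectors $(\langle u,Q^ku\rangle)_{k\in[L]}$, where $u$ ranges over complex unit vectors.*

*Proof.* If it does, $p(\mu)$ is a limit of averages of numbers $\langle u,p(Q)u\rangle$, so $|p(\mu)|\le\|p(Q)\|$.

If it does not, separation gives $q(z)=\sum_{k\in[L]}a_k(z^k-\mu^k)$ with $\operatorname{Re}\langle u,q(Q)u\rangle\ge1$ for all unit $u$. Take $p=1-tq$ with $t>0$ small. Then $\|p(Q)\|^2\le1-2t+t^2\|q(Q)\|^2<1=|p(\mu)|^2$. ∎

**Lemma 2.** *If $w_L(Q)<\theta$, then $\Delta_L(Q)>0$.*

*Proof.* Suppose that $\Delta_L(Q)=0$, and let $(Z_i,K_i)$ be a minimizing sequence. Along a subsequence, $K_i\to K\in\mathcal K$ and $Z_i^*Q^kZ_i\to M_k$ for $0\le k\le L$. Then $\|M_0\|=1$ and $M_k=M_0K^k$.

If $M_0a=0$, then $Z_ia\to0$, so $M_0Ka=M_1a=0$. Thus $K$ acts on the nonzero quotient $\mathbb C^r/\ker M_0$. An eigenvector there gives $a\notin\ker M_0$ and an eigenvalue $\mu$ of $K$ with $M_0K^ka=\mu^kM_0a$ for all $k$.

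The unit vectors $u_i=Z_ia/\|Z_ia\|$ then satisfy $\langle u_i,Q^ku_i\rangle\to\mu^k$ for $k\in[L]$. Hence $\mu\in V_L(Q)$ and $|\mu|\ge\theta$, a contradiction. ∎

The next lemma is a form of the fact that Jordan blocks have large hulls (Faber et al., 2003).

**Lemma 3.** *For all large $L$ there are a contraction $G_L$ on $\mathbb R^{L+1}$ and a unit vector $u$ such that $G_L^{L+1}=0$ and, for $k\in[L]$,*

$$\langle u,G_L^ku\rangle=\theta^k,\qquad \|G_L^k\|\le L^2\theta^k.$$

*Proof.* Let $\omega=L^{-2/L}$. For large $L$ we have $\omega\ge\theta$ and $L(1-\omega)\ge2$. Comparison with the Poisson kernel gives

$$
\sum_{|k|\le L}\omega^{|k|}e^{ikx}\ge\frac{1-\omega}2-\frac{2L^{-2}}{1-\omega}\ge0 .
$$

By the Fejér–Riesz theorem there is $u\in\mathbb R^{L+1}$ with $\sum_ju_ju_{j+k}=\omega^k$ for $0\le k\le L$. Let $G_L$ be $\theta/\omega$ times the nilpotent shift. ∎

## B Proof of the oracle inequality

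Call a block *good* for a pair $(\psi,\psi')$ if $\|C_0^{\dagger/2}(\widehat C_k-C_k)\|\le\varepsilon$ for $0\le k\le L$. Here $\dagger$ denotes the pseudo-inverse.

**Lemma 4.** *With probability at least $1-\delta$, every pair has a majority of good blocks.*

*Proof.* Summing (A2) at $k=0$ over a basis gives $b^2\ge\mathbb E|\phi|^2$, and (A1) gives $r\le\mathbb E|\phi|^2\le4r$. Since $\varepsilon\le\frac16$ and $c_0$ is large, we have $n_{\rm eff}\ge20J$ and $m\ge n/(2J)$.

For a function $h$ of a window, the block average has variance at most $\nu\operatorname{Var}(h)$. For independent windows $\nu=1/m$. For a trajectory we may take $\nu=4(L+\tau)/m$, because the correlation at shift $j\ge L$ is at most $\|\mathcal T^{j-L}\|$ and $\sum_{i\ge0}\|\mathcal T^i\|\le2\tau$. In both cases $\nu\le8J/n_{\rm eff}\le1$.

We apply this to the entries of $C_0^{\dagger/2}\phi(X_0)\phi(X_k)^\top$, of $C_0^{\dagger/2}\phi(X_0)$ and of $\phi(X_k)$. Their second moments sum to at most $2rb^2$, $2r$ and $4r$, respectively. By Cauchy–Schwarz,

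$$
\mathbb E\max_{0\le k\le L}\|C_0^{\dagger/2}(\widehat C_k-C_k)\|\le\sqrt{L+1}\,\big(b\sqrt{2r\nu}+\sqrt8\,r\nu\big)\le5b\sqrt{(L+1)r\nu}.
$$

For large $c_0$, Markov's inequality shows that a block is bad with probability at most $2^{-10}$.

Next, any $q$ given blocks are all bad with probability at most $16^{-q}$. This is clear for independent windows. For a trajectory we use the expander-walk argument (see Hoory et al., 2006). On all of $L^2_\pi$ define

$$Uf=\mathbb E[\mathbf 1_{\rm bad}\,f(X_{\rm last})\mid X_{\rm first}=\cdot\,],$$

where $X_{\rm first}$ and $X_{\rm last}$ are the endpoints of a block. Then $\|U\|\le1$ and $\|U1\|\le2^{-5}$. Extend $\mathcal T$ to the constants. For $g\ge5\tau$, the power $\mathcal T^g$ is within $2^{-5}$ of the projector onto the constants, so $\|U\mathcal T^g\|\le\frac1{16}$. The probability in question is $\langle1,U\mathcal T^{g_1}\cdots U\mathcal T^{g_{q-1}}U1\rangle$ with all $g_i\ge5\tau$, which is at most $16^{-q}$.

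A majority of the blocks is therefore bad with probability at most $2^J16^{-J/2}=2^{-J}$. A union bound over the $N^2$ pairs finishes the proof. ∎

**Proof of Theorem 1.** Lem. 2 gives $\Delta:=\Delta_L(Q)>0$. We work on the event of Lem. 4. Put $\eta=\alpha+\varepsilon$. Since $\Delta\le4$ and $d\le1$, we may assume $\eta\le\frac16$.

For a feature map $\psi$, let $\Psi a=a^\top(\psi-\mathbb E\psi)$. By (A1), the singular values of $\Psi$ lie in $[1/\sqrt2,\sqrt2]$. For a pair write $\Phi=(\Psi,\Psi')$, so that $C_k=\Phi^*\mathcal T^k\Phi$. With $R_k=\mathcal T^k\Psi-\Psi K^k$ we have

$$
\mathcal D(\psi,K\mid\psi')=\max_{k\in[L]}\ \sup_{v\ne0,\ |a|=1}\frac{\langle\Phi v,R_ka\rangle}{(\|\Phi v\|^2+\varepsilon^2|v|^2)^{1/2}}.\tag{2}
$$

*Step 1: empirical and population scores.* Almost surely $\phi$ takes values in the range of $C_0$. So in a good block,

$$|v^\top(\widehat C_k-C_k)v'|\le\varepsilon\|\Phi v\|\,|v'|\quad\text{for all }v,v'.$$

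Passing to empirical covariances therefore changes the numerator of (2) by at most $4\varepsilon\|\Phi v\|$. It multiplies the squared denominator by a factor in $[\frac12,\frac32]$. Hence, for all $K\in\mathcal K$,

$$
\widehat{\mathcal D}_j\le\sqrt2\,(\mathcal D+4\varepsilon),\qquad \mathcal D\le\sqrt{3/2}\,\widehat{\mathcal D}_j+4\varepsilon.\tag{3}
$$

A majority of the blocks is good, so both bounds also hold for the median.

*Step 2: the best candidate has a small score.* Let $\psi_\circ$ attain $\alpha$, let $P$ be the projector onto $\mathcal H_\star$, and let $F=P\Psi_\circ:\mathbb R^r\to\mathcal H_\star$. Then

$$\|\Psi_\circ-F\|\le\sqrt2\,\alpha,\qquad \|F\|\le\sqrt2,\qquad \|F^{-1}\|\le2.$$

Since $A$ is a contraction, $K_\circ=F^{-1}AF$ belongs to $\mathcal K$. The residual of $(\psi_\circ,K_\circ)$ at lag $k$ is $\mathcal T^k(\Psi_\circ-F)-(\Psi_\circ-F)K_\circ^k$, which has norm at most $6\alpha$. By (2) and (3),

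$$\widehat{\mathcal S}(\widehat\psi,\widehat K)\le\widehat{\mathcal S}(\psi_\circ,K_\circ)\le\sqrt2\,(6\alpha+4\varepsilon).$$

Using (3) again gives $\mathcal D(\widehat\psi,\widehat K\mid\psi_\circ)\le12\eta$. From now on let $\Phi=(\widehat\Psi,\Psi_\circ)$ and $R_k=\mathcal T^k\widehat\Psi-\widehat\Psi\widehat K^k$. We have shown that

$$
|R_k^*\Phi v|\le12\eta\,(\|\Phi v\|+\varepsilon|v|)\qquad\text{for all }v\in\mathbb R^{2r},\ k\in[L].\tag{4}
$$

*Step 3: the residual of the winner.* Let $Z=(I-P)\widehat\Psi$ and $z=\|Z\|$. Invariance of $\mathcal H_\star$ gives $(I-P)R_k=Q^kZ-Z\widehat K^k$, which has norm at most $4z$.

For a unit vector $h\in\mathcal H_\star$, take $v=(0,F^{-1}h)$ in (4). Then $\|\Phi v-h\|\le3\alpha\le\frac12$ and $\|\Phi v\|+\varepsilon|v|\le2$. So $\|PR_k\|\le24\eta+\frac12\|R_k\|$, and therefore

$$
\|R_k\|\le8z+48\eta.\tag{5}
$$

*Step 4: testing the winner against its own error.* For a unit vector $a$, take $v=(a,-F^{-1}P\widehat\Psi a)$. Then $|v|\le3$ and $\|\Phi v-Za\|\le4\alpha$. By (4) and (5),

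$$
\|Z^*(Q^kZ-Z\widehat K^k)\|=\|R_k^*Z\|\le12\eta(z+4\eta)+4\eta(8z+48\eta).
$$

The definition of the margin now gives $\Delta z^2\le44\eta z+240\eta^2$. Since $\Delta\le4$, the number $x=\Delta z/\eta$ satisfies $x^2\le44x+960$. Thus

$$
z\le60\,\eta/\Delta.\tag{6}
$$

Finally, $d(\mathcal H_{\widehat\psi},\mathcal H_\star)\le\sqrt2\,z\le85\,\eta/\Delta$. ∎

## C The learnability threshold

### C.1 Tools

The first tool hides everything except a chosen function of the state, and leaves the nonzero part of the operator unchanged.

**Lemma 5.** *Let $(S_t)$ be a stationary Markov chain on a standard Borel space, with transfer operator $\mathcal T_S$, and let $Y_t=y(S_t)\in\mathbb R^D$. For every $M$ there are Markov chains $X^g$ on $\mathbb R^D\times[0,1]^2$, indexed by $g\in[0,1]^M$, with the following properties.*

1. *The first component of $X^g$ is $Y$, and the invariant law is $\operatorname{law}(Y_0)\otimes\mathrm{Leb}$.*
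2. *The transfer operator is equivalent to $\mathcal T_S\oplus0$, by an isometry that preserves the functions of $y$.*
3. *If $g$ is uniform, a sample containing $q$ states is within total variation $q^2/M$ of the corresponding sample of $Y$ with independent uniform coordinates appended.*

*Proof.* Append i.i.d. uniform noise to $S_t$, so that its conditional laws given $Y_t$ have no atoms. Embed the enlarged state in $\mathbb R$ and apply its conditional distribution function given $Y_t$. The result $U_t$ is uniform and independent of $Y_t$, and $(Y_t,U_t)$ determines the enlarged state almost surely. With further i.i.d. uniform variables $W_t$, put

$$
X^g_t=\big(Y_t,\ W_t,\ U_t+g_{\lceil MW_t\rceil}\bmod1\big).
$$

This is an almost surely invertible function of the enlarged state and $W_t$. Appending i.i.d. noise adds only a zero block to a transfer operator. This proves the first two claims.

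With probability at least $1-q^2/M$, the sampled indices $\lceil MW_t\rceil$ are distinct. On this event, and conditionally on all the $Y_t$, $U_t$ and $W_t$, the last coordinates are i.i.d. uniform. ∎

Next we recall second quantization (Janson, 1997, Ch. 4). For each contraction $G$ there is a stationary centered Gaussian Markov chain with coordinates $S_t(u)$, linear in $u$, such that $\mathbb E\,S_0(u)S_k(u')=\langle u,G^ku'\rangle$. We call it the *Gaussian chain of $G$*. Its transfer operator on centered functions is

$$\Gamma(G)=\bigoplus_{j\ge1}G^{\otimes j}\big|_{\rm symmetric\ tensors}.$$

Hence $\|\Gamma(G)^k\|=\|G^k\|$, and an admissible prior that contains $G$ contains $\Gamma(G)$.

The product of two independent chains with operators $\mathcal T'$ and $\mathcal T''$ has operator

$$
\mathcal T'\oplus\big((1\oplus\mathcal T')\otimes\mathcal T''\big).\tag{7}
$$

For a unit vector $u$, let $m_k=\langle u,G^ku\rangle$. Let $\Sigma_m$ and $\Sigma_\theta$ be the $\ell\times\ell$ matrices with entries $m_{|i-j|}$ and $\theta^{|i-j|}$. Put

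$$\Lambda=\sum_{k<\ell}|m_k-\theta^k|,\qquad \sigma=\frac{1-\theta}{1+\theta}.$$

**Lemma 6.** *If $\Lambda\le\sigma/4$ or $G=0$, the sum of the two Kullback–Leibler divergences between $\mathcal N(0,\Sigma_m)$ and $\mathcal N(0,\Sigma_\theta)$ satisfies*

$$\mathcal J:=\tfrac12\operatorname{tr}\big(\Sigma_\theta^{-1}\Sigma_m+\Sigma_m^{-1}\Sigma_\theta-2I\big)\le4\ell\Lambda^2/\sigma^2.$$

*Proof.* The difference $H=\Sigma_m-\Sigma_\theta$ has norm at most $2\Lambda$. The Poisson kernel is at least $\sigma$, so $\Sigma_\theta\succeq\sigma I$. In either case $\Sigma_m\succeq\frac\sigma2I$. The bound follows from $2\mathcal J=\operatorname{tr}(\Sigma_\theta^{-1}H\Sigma_m^{-1}H)$. ∎

### C.2 Proof of Theorem 2

Under a direct sum, $w_L$ can only increase and $\Delta_L$ can only decrease. So the supremum $w_L(\mathcal Q)$ and the infimum $\Delta_L(\mathcal Q)$ are attained. Part 1 now follows from Lem. 2 and from Thm. 1 with $\delta=0.1$. The bound is trivial when $\varepsilon>\frac16$.

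*An imitation of the slow mode.* Define

$$
\Delta'=\inf\Big\{\max_{k\in[L]}|\langle u,G^ku\rangle-\theta^k|\ :\ G\in\mathcal Q,\ u\text{ a real unit vector}\Big\}.
$$

If $r=1$, then $\Delta'\le\Delta_L(\mathcal Q)$, because $(\theta/K)Q\in\mathcal Q$ for every $Q\in\mathcal Q$ and every real $K$ with $|K|\ge\theta$.

If $w_L(\mathcal Q)\ge\theta$, then $\Delta'=0$. To see this, take $Q\in\mathcal Q$ and $\mu\in V_L(Q)$ with $|\mu|\ge\theta$. A convex combination in Lem. 1 is realized by a single unit vector of a finite direct sum $Q'$ of copies of $Q$. So $\langle u,Q'^ku\rangle$ can be made arbitrarily close to $\mu^k$ for all $k\in[L]$. Now regard $G=(\theta/\mu)Q'$ as a real operator on the complexified space. It is the tensor product of $Q'$ with a $2\times2$ contraction, so it lies in $\mathcal Q$. Its correlations $\operatorname{Re}[(\theta/\mu)^k\langle u,Q'^ku\rangle]$ are arbitrarily close to $\theta^k$.

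*The hypotheses.* Fix $G\in\mathcal Q$, a unit vector $u$ and $s\in(0,1]$. Choose unit vectors $v_i=\sqrt{1-t}\,e_0+\sqrt t\,e_i\in\mathbb R^{N+1}$, $i\in[N]$, with $t$ such that their pairwise angles have sine $s$.

Take the product of the Gaussian chains of $\theta I_r$ and of $G^{\oplus N}$. By (7), its leading invariant subspace is spanned by the $r$ coordinates of the first factor. Its fast part is

$$\bigoplus_{j\ge2}\theta^jI\ \oplus\ \big((1\oplus\Gamma(\theta I_r))\otimes\Gamma(G^{\oplus N})\big),$$

which lies in $\mathcal Q$.

Form a vector in $\mathbb R^{N+1}$ from the first slow coordinate and the $N$ copies of $S_t(u)$. Under hypothesis $i$, apply an orthogonal map that sends the slow direction to $v_i$, and call the result $y$. Let $y'$ collect the other $r-1$ slow coordinates. Apply Lem. 5 with observed part $(y,y')$, and let

$$\mathcal F=\{(v_i^\top y,\,y'):i\in[N]\}.$$

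The invariant law is the same for all $i$ and $g$, and $(y,y')$ is standard Gaussian under it. So (A1) and (A2) hold, and all these chains belong to the model. The $N$ candidate subspaces are at mutual distance $s$.

*The divergences.* The process $y'$ is independent of $y$ and has the same law under all hypotheses. Under hypothesis $i$, a window of $y$ has covariance

$$\Sigma_\theta\otimes v_iv_i^\top+\Sigma_m\otimes(I-v_iv_i^\top),\qquad \ell=L+1.$$

These matrices have equal determinants, and each is inverted by inverting $\Sigma_\theta$ and $\Sigma_m$. The Gaussian formula therefore gives divergence $ns^2\mathcal J$ between any two hypotheses, for $n$ windows.

We use Birgé's inequality (Massart, 2007, Cor. 2.18). If $N\ge2$ laws have pairwise divergences at most $\frac12\log N$, then every test errs with probability at least $1/(2e+1)>0.15$ under one of them.

Suppose that an estimator has error below $s/2$ with probability $0.9$ for all $i$ and $g$. Average over $g$, take $M$ large in Lem. 5, and select the candidate nearest to the output. This gives a randomized test based on $(y,y')$ whose error probability is at most $0.11$ under every hypothesis. Therefore

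$$
ns^2\mathcal J\le\tfrac12\log N\quad\Longrightarrow\quad\mathcal R(n,N)\ge s/2.\tag{8}
$$

*Conclusion.* If $\Delta'=0$, Lem. 6 makes $\mathcal J$ arbitrarily small, and (8) applies with $s=1$. This proves part 2, and also part 3 in this case.

Now let $\Delta'>0$. If $2L\Delta'\le\sigma/4$, choose $(G,u)$ with $\Lambda\le2L\Delta'$. Otherwise choose $G=0$, for which $\Lambda\le1/\sigma\le8L\Delta'/\sigma^2$. In both cases $\mathcal J\le c_\theta L^3\Delta'^2$. Taking the largest $s\le1$ allowed by (8) proves part 3. ∎

### C.3 Proofs of the propositions

**Proof of Proposition 1.** In finite dimension the convex hull in Lem. 1 is already closed. So there are $m$ and a real unit vector $u$ with $\langle u,(Q_0^{\oplus m})^ku\rangle=\lambda^k$ for $k\in[L]$. Write $\lambda\oplus Q_0^{\oplus m}$ as a $D\times D$ matrix $G$, in an orthonormal basis that starts with the slow direction and $u$.

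For small $s$, the kernel $2^{-D}(1+s\,x^\top Gx')$ defines a chain on $\{\pm1\}^D$ with uniform invariant law. Its transfer operator is $sG$ on the coordinate functions and zero on the higher Walsh functions.

Let $\widetilde G=1\oplus sG$, indexed by $0,\dots,D$. For functions $h_t$ of $(x_1,x_2)$, put $H_t=\mathbb E_\pi[h_t\cdot(1,x)(1,x)^\top]$. Then

$$
\mathbb E\prod_{t=0}^Lh_t(X_t)=e_0^\top H_0\widetilde GH_1\cdots\widetilde GH_Le_0 .
$$

Each $H_t$ is a multiple of the identity plus a matrix supported on the indices $\{0,1,2\}$. On expanding the product, $\widetilde G$ enters only through the compressions of $\widetilde G^k$, $k\le L$, to these indices. They equal $\operatorname{diag}(1,\theta^k,\theta^k)$. So the window law of $(x_1,x_2)$ is invariant under exchanging the two coordinates.

Apply Lem. 5 with $y=(x_1,x_2)$ and with $y=(x_2,x_1)$, and take $\mathcal F=\{y_1,y_2\}$. The two hypotheses give the same law for the observed part and have orthogonal slow modes. The reduction that gave (8) now gives $\mathcal R(n,2)\ge\frac12$. ∎

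**Proof of Proposition 2.** Take $(G,u)$ from Lem. 3 with some large $L'\ge L$. Let $X=(Y,S^1,S^2,\dots)$, where $Y$ is the Gaussian chain of $\theta$, each $S^i$ is a Gaussian chain of $G$, and all are independent. By (7) and the nilpotency of $G$, the slow eigenfunction is $Y$ and the fast part has spectral radius $\theta^2$.

The Gaussian process $S^1(u)$ has the same law as $Y$ on windows of $L$ transitions. So $\Xi(X)=(S^1(u),S^2,S^3,\dots)$ has both properties. ∎

## D The cost of a long transient

**Upper bounds in Theorem 3.** If $L>\log\kappa/\log(\theta/\rho)$, then $w_L(\mathcal Q_\kappa)\le\kappa^{1/L}\rho<\theta$. For $\rho\ge\theta^2$ the prior is admissible, so Thm. 2 gives the upper bound in part 2.

For part 1, take $L=\lceil\log(2\kappa)/\log(\theta/\rho)\rceil$. Then

$$\Delta_L(Q)\ge\theta^L-\kappa\rho^L\ge\tfrac12\theta^L\ge\tfrac\theta2(2\kappa)^{-\gamma}.$$

The block form of $\mathcal T$ gives $\|\mathcal T^k\|\le(k+2)\kappa\bar\theta^{k-1}$, so $\tau=O(\log\kappa)$. Thm. 1 yields the stated bound on $\mathcal R(n,N)$.

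**Lower bound on the window length.** From now on, let $L$ be the largest integer with $L^2(\theta/\rho)^L\le\kappa$. Then

$$L=\frac{\log\kappa}{\log(\theta/\rho)}-O(\log\log\kappa),\qquad \theta^L=\kappa^{-\gamma+o(1)}.$$

The matrix $G_L$ of Lem. 3 lies in $\mathcal Q_\kappa$, and $\theta\in V_L(G_L)$. Thm. 2 completes the proof of part 2.

**Lower bound on the trajectory length.** Fix $\zeta>0$ and let $n\le\kappa^{2\gamma-\zeta}$. Let $\mathbb P_\theta$ be the law of $n$ consecutive states of the Gaussian chain of $\theta$. That chain has the eigenvalue $\theta^2$, which the prior excludes when $\rho<\theta^2$. The next lemma removes all its fast eigenvalues by a change that $n$ observations cannot detect. The construction stores the distant past in one randomly rounded bit.

**Lemma 7.** *There is a chain with a single slow eigenfunction $Y$, of eigenvalue $\theta$, and with fast part in $\mathcal Q_\kappa$, such that the following hold as $\kappa\to\infty$. The law of $n$ consecutive values of $Y$ is within $o(1)$ of $\mathbb P_\theta$ in total variation. Also $\mathbb EY^2\to1$ and $\mathbb EY^4\to3$.*

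*Proof.* If $\rho\ge\theta^2$, use the Gaussian chain itself. Suppose that $\rho<\theta^2$, and set

$$\ell=\Big\lceil\frac{\log\kappa}{\log(1/\rho)}\Big\rceil,\qquad \beta=\frac{\log\kappa}{1-\theta}.$$

Let $\xi_t$ be i.i.d. $\mathcal N(0,1-\theta^2)$, and let $\bar\xi_t$ be $\xi_t$ clipped to $[-\log\kappa,\log\kappa]$. The state is

$$S_t=(\bar\xi_t,\dots,\bar\xi_{t-\ell+1},B_t),\qquad B_t\in\{\pm\beta\}.$$

The bit $B_{t+1}$ is drawn with fresh randomness so that its conditional mean is $\theta B_t+\bar\xi_{t-\ell+1}$, which lies in $[-\beta,\beta]$. In stationarity, $B_t$ is symmetric and independent of the other coordinates. Define

$$
Y_t=\sum_{j=0}^{\ell-1}\theta^j\bar\xi_{t-j}+\theta^\ell B_t,\qquad \nu_{t+1}=B_{t+1}-\theta B_t-\bar\xi_{t-\ell+1}.
$$

Then

$$
Y_{t+1}=\theta Y_t+\bar\xi_{t+1}+\theta^\ell\nu_{t+1},\tag{9}
$$

so $Y$ is an eigenfunction with eigenvalue $\theta$.

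*The fast part.* Given $S_0$, the bit $B_\ell$ has mean $Y_0$ and is independent of $\bar\xi_1,\dots,\bar\xi_\ell$. The law of a bit is affine in its mean. So $\mathcal T^\ell$ maps every centered function to a multiple of $Y$, that is, $Q^\ell=0$. Since $\kappa\rho^k\ge1$ for $k<\ell$, we get $Q\in\mathcal Q_\kappa$.

*The moments.* These converge because $\theta^\ell\beta\to0$ and $\xi_0-\bar\xi_0\to0$ in $L^4$.

*The law of the sample.* The sample is a function of $Y_0$ and the innovations in (9). In these variables replace $\bar\xi$ by $\xi$, keeping $B$ and $\nu$ as they are. This changes the sample with probability at most $(n+\ell)\,\mathbb P(|\xi_0|>\log\kappa)=o(1)$. The new initial value is the sum of $\mathcal N(0,1-\theta^{2\ell})$ and the independent variable $\theta^\ell B_0$. It tends to $\mathcal N(0,1)$ in total variation.

Given the whole past, $\nu_t$ is centered, bounded by $2\beta$ and independent of $\xi_t$. Let $\nu_t'$ be a conditionally independent copy. The conditional $\chi^2$-divergence of $\xi_t+\theta^\ell\nu_t$ from $\mathcal N(0,1-\theta^2)$ is

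$$
\mathbb E\exp\Big(\frac{\theta^{2\ell}\nu_t\nu_t'}{1-\theta^2}\Big)-1\le c_\theta\,\beta^4\theta^{4\ell}
$$

for large $\kappa$. Here we used $e^x\le1+x+x^2$ for $|x|\le1$, and that the linear term has mean zero. By convexity and the chain rule, given the initial value, the innovations have total Kullback–Leibler divergence at most $c_\theta\,n\beta^4\theta^{4\ell}$ from independent Gaussians.

Finally, $\rho<\theta^2$ means that $\log(1/\rho)<2\log(\theta/\rho)$. Hence $\theta^{4\ell}\le\kappa^{-2\gamma}$, and the divergence tends to zero. Pinsker's inequality completes the proof. ∎

Now take the product of this chain with the Gaussian chain of $G_L$, and let $Y'$ be the coordinate of the latter along the vector $u$ of Lem. 3. By (7), the product has slow eigenfunction $Y$ and fast part in $\mathcal Q_\kappa$.

The correlations of $Y'$ equal $\theta^k$ for $k\le L$ and vanish afterwards. Lem. 6, applied to $n$ consecutive values with $\Lambda\le\theta^{L+1}/(1-\theta)$, gives $\mathcal J\le c_\theta\,n\theta^{2L}=o(1)$. So the samples of $(Y,Y')$ and of $(Y',Y)$ are both within $o(1)$ of $\mathbb P_\theta\otimes\mathbb P_\theta$ in total variation.

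Apply Lem. 5 to these two choices of $y=(y_1,y_2)$, with $M$ large, and let $\mathcal F=\{y_1,y_2\}$. The two coordinates are independent, with variance $1+o(1)$ and kurtosis $3+o(1)$. By Cauchy–Schwarz, (A1) and (A2) hold with $b^2=10$ for large $\kappa$. After averaging over $g$, the two laws of the data are within $o(1)$ of each other. The invariant laws $\pi_1$ and $\pi_2$ of the two hypotheses do not depend on $g$.

It remains to show that no output $f$ has error at most $\frac14$ under both hypotheses. If it did, there would be $s_i\ne0$ and $t_i$ with

$$\|y_i-s_if-t_i\|_{L^2(\pi_i)}\le\tfrac14+o(1),\qquad i=1,2.$$

By symmetry assume $|s_1|\le|s_2|$, and let $\bar\pi=\pi_1\wedge\pi_2$. Eliminating $f$ gives, for some $t$,

$$\|y_1-(s_1/s_2)\,y_2-t\|_{L^2(\bar\pi)}\le\tfrac12+o(1).$$

But $\bar\pi$ has mass $1-o(1)$ and the fourth moments are bounded. So the Gram matrix of $(1,y_1,y_2)$ under $\bar\pi$ tends to the identity, and the left side is at least $1-o(1)$. This is a contradiction.

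The two success events are therefore disjoint, and they cannot both have probability $0.9$. Hence, for large $\kappa$, we have $\mathcal R(n,2)\ge\frac14$ for all $n\le\kappa^{2\gamma-\zeta}$. Since $\zeta>0$ was arbitrary, Theorem 3 is proved. ∎
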